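# Which Calibration Improvements Can Be Estimated? A Converse via Proper U-Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Most calibration errors cannot be estimated without assumptions on the model. Gruber and Buettner showed that, for a proper calibration error, the *improvement* under injective recalibration can be estimated nonetheless. We ask which other errors share this property, and answer the question for all continuous calibration errors. The improvement under one fixed temperature scaling has an unbiased estimator from $r$ observations exactly when the error is induced by a proper U-score of order $r$. It has a uniformly consistent estimator exactly when the error is a uniform limit of such errors. For every other error, models with $M$ distinct predictions require $\Theta(M/\log M)$ test points. In particular, no fixed test set size suffices to decide whether temperature scaling lowered the $L^p$ calibration error, unless $p=2$. The characterization extends to arbitrary compact outcome spaces.

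## 1 Introduction

A recalibration method is usually judged by comparing a calibration error before and after it is applied. Gruber and Buettner [1] demonstrated that common estimators make this comparison depend heavily on the test set size. They also gave a remedy. For errors induced by proper scores, the term that is hard to estimate cancels from the difference whenever the recalibration map is injective.

This leaves open whether the fault lies with the common estimators or with the errors themselves. Known impossibility results for calibration errors do not decide the matter, since they also apply to proper calibration errors, whose differences are easy to estimate.

Table 1 shows what can go wrong. A binary model makes many distinct predictions, all close to $0.9$, and is correct $75\%$ of the time. Temperature $2$ moves the predictions close to $0.75$. In world A, every predicted value is correct with probability $0.75$. In world B, a random three quarters of the values are always correct and the others never are. The two worlds produce the same data until some prediction is observed twice.

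| Error | World A | World B | Improvement in A / B |
|---|---|---|---|
| $\mathbb E\lvert Z-Q\rvert$ | $0.15\to0$ | $0.300\to0.375$ | $0.15$ / $-0.075$ |
| $(\mathbb E\lvert Z-Q\rvert^2)^{1/2}$ | $0.15\to0$ | $0.458\to0.433$ | $0.15$ / $0.025$ |
| $\mathbb E\lvert Z-Q\rvert^2$ | $0.0225\to0$ | $0.2100\to0.1875$ | $0.0225$ / $0.0225$ |

*Table 1. Here $Z$ is the prediction and $Q=\mathbb P(Y=1\mid Z)$. Only the proper error in the last row improves equally in both worlds.*

We make three **contributions**.

- We prove a sample complexity dichotomy for every continuous functional of the joint law of prediction and conditional distribution. Above an explicit accuracy threshold, a bounded test set suffices. Below it, $\Theta(M/\log M)$ points are necessary and sufficient (Theorem 3.1).
- We characterize the calibration errors with estimable improvements through the **proper U-scores** introduced in an appendix of [1] (Theorems 4.1 and 4.2). Estimability for a single temperature already forces this structure. We also show that injectivity cannot be substantially weakened.
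- We prove that the improvements of the $L^p$, class-wise and top-label errors are not estimable, and identify the quantity that the root Brier score does estimate (Section 5).

## 2 Related Work

We introduce our definitions alongside the results on which we build.

### 2.1 Calibration errors

Let $\mathcal Y$ be a compact metric space with at least two points. Let $\mathcal P$ be the set of distributions on $\mathcal Y$. For $n$ classes this is the simplex $\mathcal P_n$. All spaces of distributions carry the weak topology.

For a model $f\colon\mathcal X\to\mathcal P$, put $Z=f(X)$ and $Q=\mathbb P_{Y\mid f(X)}$. We identify the model with the law $\rho$ of $(Z,Q)$. Let $\mathcal R$ be the compact space of all laws on $\mathcal P\times\mathcal P$. The **models** are those $\rho\in\mathcal R$ under which $Q$ is a function of $Z$.

For any $\rho\in\mathcal R$, draw $Y\sim Q$ given $(Z,Q)$. We write $\mu_\rho$ for the law of the observable pair $(Z,Y)$ and $\tau_\rho$ for the law of $Q$. For a law $\tau$ on $\mathcal P$, let $\hat\tau$ be the calibrated model with $Z=Q\sim\tau$. Thus $\rho^*:=\widehat{\tau_\rho}$ is the ideal recalibration of $\rho$.

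**Definition 2.1.** A **continuous calibration error** is a continuous map $C\colon\mathcal R\to[0,\infty)$ that vanishes on calibrated models.

Continuity refers to the pair $(Z,Q)$, so it is much weaker than continuity in $f$. The definition covers
$$\mathrm{CE}_p=\big(\mathbb E\|Z-Q\|_p^p\big)^{1/p},$$
every error $\mathbb E\,d(Z,Q)$ with a continuous divergence $d$, and the kernel calibration error (KCE) [2] with a continuous kernel. The class-wise and top-label errors $\mathrm{CWCE}_p$ and $\mathrm{TCE}_p$, defined as in [1], condition on single coordinates of $Z$. We treat them in Section 5.

Distribution-free guarantees and tests for $\mathrm{CE}_1$ and related notions face well-known obstructions [3, 4, 5]. Berta et al. [6] estimate lower bounds for $L^p$ errors and prove that no fixed proper score induces these errors. These results concern the error of one model and do not exclude an estimator of a difference.

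### 2.2 Recalibration

For a map $h\colon\mathcal P\to\mathcal P$, let $h\rho$ be the law of $(h(Z),Q)$. If $h$ is continuous and injective and $\rho$ represents $f$, then $h\rho$ represents $h\circ f$. The **improvement** is
$$I_h(\rho)=C(\rho)-C(h\rho).$$

**Definition 2.2.** A continuous injection $h$ is **contracting** if there are $u\in\mathcal P$ and a dense set $\mathcal P_0\subseteq\mathcal P$ such that the iterates satisfy $h^k(z)\to u$ for all $z\in\mathcal P_0$.

Temperature scaling [7], given by $h_T(z)_y\propto z_y^{1/T}$, is contracting for $T>1$. Estimability statements for $T<1$ follow by exchanging "before" and "after", since $h_T^{-1}=h_{1/T}$. On any outcome space, the smoothing map $z\mapsto(1-t)z+tu$ is contracting for $0<t<1$.

### 2.3 Proper scores

A score $S(z,y)$ is proper if its divergence $d_S(z,q)=\mathbb E_{Y\sim q}[S(z,Y)-S(q,Y)]$ is nonnegative. Its entropy is $g_S(q)=\mathbb E_{Y\sim q}S(q,Y)$, and its proper calibration error is $\mathbb E\,d_S(Z,Q)$. To include the squared KCE, Appendix F of [1] lets a score depend on several observations. We use the continuous version of that notion.

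**Definition 2.3.** A **U-score of order $r$** is a continuous function $S\colon(\mathcal P\times\mathcal Y)^r\to\mathbb R$. Its risk is $A_S(\mu)=\int S\,d\mu^{\otimes r}$. It is **proper** if
$$\mathrm{CE}_S(\rho):=A_S(\mu_\rho)-A_S(\mu_{\rho^*})\ge0\qquad\text{for all }\rho\in\mathcal R.$$

Order one gives the ordinary continuous proper scores and their calibration errors. Since $(h\rho)^*=\rho^*$, the improvement of $\mathrm{CE}_S$ is
$$I_h(\rho)=A_S(\mu_\rho)-A_S(\mu_{h\rho}).\tag{1}$$
For $r=1$ this is Proposition 4.5 of [1], which generalizes a result of Zhang et al. [8]. Kängsepp et al. [9] give a related identity, and a recent benchmark ranks methods by score differences [10]. We know of no earlier converse.

The closest characterizations answer different questions. Savage [11] and Banerjee et al. [12] characterize Bregman divergences by the optimality of the mean. Halmos [13] connects unbiased estimation with polynomial functionals, and Frongillo et al. [14] use this connection for losses on generative models.

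## 3 Sample complexity of calibration functionals

We first determine when a continuous function $F\colon\mathcal R\to\mathbb R$ can be estimated. Proofs are deferred to Appendix C.

Let $N_F(M,\varepsilon)$ be the least $N$ for which some estimator, given $N$ independent copies of $(Z,Y)$, is within $\varepsilon$ of $F(\rho)$ with probability at least $2/3$ for every model with at most $M$ distinct predictions. The value $M=\infty$ admits all models. We call $F$ **estimable** if $N_F(\infty,\varepsilon)<\infty$ for all $\varepsilon>0$. Access to $X$ and $f$ does not affect our lower bounds, since we may take $X=Z$.

Call $\rho,\rho'\in\mathcal R$ **twins** if $\mu_\rho=\mu_{\rho'}$, and define
$$\Delta(F)=\tfrac12\max\{F(\rho)-F(\rho'):\rho,\rho'\text{ twins}\}.$$

**Theorem 3.1.** *Let $F\colon\mathcal R\to\mathbb R$ be continuous.*

*(a) If $\varepsilon>\Delta(F)$, then $N_F(\infty,\varepsilon)<\infty$.*

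*(b) If $0<\varepsilon<\Delta(F)$, then $N_F(M,\varepsilon)=\Theta(M/\log M)$ as $M\to\infty$, with constants depending on $F$ and $\varepsilon$.*

*In particular, $F$ is estimable if and only if $\Delta(F)=0$.*

The argument behind Table 1 gives only a lower bound of order $\sqrt M$. The theorem shows that the obstruction persists long after predictions begin to repeat. The order $M/\log M$ is familiar from entropy estimation, and our proof adapts the moment matching and polynomial approximation methods developed there [15, 16, 17].

## 4 Errors with estimable improvements

Throughout this section, $C$ is a continuous calibration error. We begin with unbiased estimation.

**Theorem 4.1.** *Fix one contracting map $h$ and an integer $r\ge1$. The improvement $I_h$ has an estimator from $r$ observations that is unbiased for every model if and only if $C=\mathrm{CE}_S$ for a proper U-score $S$ of order $r$.*

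For $r=1$, this says that proper calibration errors are the only ones whose improvement is the mean of a per-example statistic. We do not assume that $C$ is an expected divergence. That form is part of the conclusion.

Next we allow arbitrary estimators. Let
$$\operatorname{dist}(C)=\inf_S\ \sup_{\rho\in\mathcal R}|C(\rho)-\mathrm{CE}_S(\rho)|,$$
where $S$ ranges over proper U-scores of all orders.

**Theorem 4.2.** *Fix one contracting map $h$. The following are equivalent.*

1. *$I_h$ is estimable.*
2. *$I_{h'}$ is estimable for every continuous injection $h'$, with sample sizes independent of $h'$.*
3. *$C(\rho)=A(\mu_\rho)-A(\mu_{\rho^*})$ for some continuous functional $A$.*
4. *$\operatorname{dist}(C)=0$.*

*If these conditions fail, then $N_{I_h}(M,\varepsilon)=\Theta(M/\log M)$ for all sufficiently small $\varepsilon>0$. In either case,*
$$\tfrac12\sup_{h'}\Delta(I_{h'})\ \le\ \operatorname{dist}(C)\ \le\ 4\liminf_{k\to\infty}\Delta(I_{h^k}),\tag{2}$$
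*where the supremum is over continuous injections.*

So an estimator for the effect of the single temperature $T=2$ implies estimators for the effects of all continuous injective recalibration maps. For all remaining errors, measuring this one improvement takes the same order of data as estimating an arbitrary continuous functional of $(Z,Q)$.

Inequality (2) makes the characterization stable. The unavoidable estimation error, maximized over temperatures, equals $\operatorname{dist}(C)$ up to absolute constants. These constants do not depend on the number of classes.

The proof has two parts. Iterating $h$ moves the predictions towards a constant while preserving $Q$, which produces the risk functional $A$. We then approximate $A$ by U-scores that are exactly proper. The construction uses only ordinary proper scores, one squared KCE and a polynomial approximation of $A$.

One might hope that the direction of an improvement is easier to find than its size. For expected divergences, this also requires properness.

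**Proposition 4.3.** *Let $C=\mathbb E\,d(Z,Q)$, where $d\ge0$ is continuous and vanishes exactly on the diagonal. Let $h$ be contracting. If $d$ is not the divergence of a proper score, there is $\gamma>0$ such that distinguishing $I_h\ge\gamma$ from $I_h\le-\gamma$, with success probability $2/3$ on models with at most $M$ predictions, requires $\Omega(M/\log M)$ observations.*

The other hypothesis behind (1) is injectivity. It is necessary up to finitely many exceptions.

**Proposition 4.4.** *Let $S$ be a continuous strictly proper score and let $h\colon\mathcal P\to\mathcal P$ be continuous. Then $\mathrm{CE}_S(f)-\mathrm{CE}_S(h\circ f)$ is estimable if and only if the set*
$$\mathcal Z_h=\{z:\ h(z)=h(z')\text{ for some }z'\ne z\}$$
*is finite.*

## 5 Applications

**Common calibration errors.** The behaviour in Table 1 occurs for every number of classes and every temperature.

**Corollary 5.1.** *Let $n\ge2$, $0<T\ne1$, $1\le p<\infty$ and $E\in\{\mathrm{CE}_p,\mathrm{CWCE}_p,\mathrm{TCE}_p\}$. On models with at most $M$ predictions, estimating $E(f)-E(h_T\circ f)$ to a sufficiently small fixed accuracy requires $\Omega(M/\log M)$ observations. If $p\ne2$, the same holds for deciding its sign with a sufficiently small fixed margin.*

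**The root Brier score.** The experiments of [1] report differences of $\sqrt{\mathrm{BS}}$, where BS is the Brier score. By (1), these have the same sign as the improvement in $\mathrm{CE}_2$, but the sizes can differ. In Table 1, $\mathrm{CE}_2$ is $\sqrt2$ times the second row. It improves by $0.212$ in world A and by $0.036$ in world B, whereas $\sqrt{\mathrm{BS}}$ improves by $0.036$ in both. By Theorem 3.1, no fixed test set size guarantees accuracy $0.08$ for the improvement in $\mathrm{CE}_2$ at $T=2$.

The root Brier score instead measures the improvement of the calibration error
$$C=\sqrt{\mathrm{BS}}-\sqrt{\mathrm{BS}-\mathrm{CE}_2^2},$$
which satisfies condition 3 of Theorem 4.2.

This example also shows that limits are needed in that theorem. Take a constant nonuniform prediction and let $u$ be uniform. Then
$$C(\rho)-C(\delta_u\otimes\tau_\rho)=\sqrt{\mathrm{BS}}-\sqrt{1-1/n}.$$
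If $C$ came from a U-score, the left side would be a polynomial in the label probabilities. The right side is not, because BS is a nonconstant affine function of them.

**Regression.** With a smoothing map as $h$, Theorems 4.1 and 4.2 apply to distributional regression with bounded responses.

## 6 Conclusion

Proper U-scores and their limits account for all continuous calibration errors whose improvements admit distribution-free estimation. Every other such error requires a test set of nearly the same size as the set of possible predictions.

Our results are worst-case statements about labelled test sets. The hard models have irregular calibration maps, so smoothness assumptions can permit more, and additional unlabelled data may change the order in $M$. The characterization does not cover discontinuous errors or unbounded scores such as the log score.

## References

[1] S. G. Gruber, F. Buettner. Better uncertainty calibration via proper scores for classification and beyond. NeurIPS, 2022. arXiv:2203.07835.

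[2] D. Widmann, F. Lindsten, D. Zachariah. Calibration tests in multi-class classification: a unifying framework. NeurIPS, 2019.

[3] C. Gupta, A. Podkopaev, A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. NeurIPS, 2020.

[4] D. Lee, X. Huang, H. Hassani, E. Dobriban. T-Cal: an optimal test for the calibration of predictive models. JMLR, 2023.

[5] R. Rossellini, J. A. Soloff, R. F. Barber, Z. Ren, R. Willett. Can a calibration metric be both testable and actionable? arXiv:2502.19851.

[6] E. Berta, S. Braun, F. Bach, M. I. Jordan, D. Holzmüller. V-ECE: estimating general expected calibration errors. arXiv:2602.24230.

[7] C. Guo, G. Pleiss, Y. Sun, K. Q. Weinberger. On calibration of modern neural networks. ICML, 2017.

[8] J. Zhang, B. Kailkhura, T. Y.-J. Han. Mix-n-Match: ensemble and compositional methods for uncertainty calibration in deep learning. ICML, 2020.

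[9] M. Kängsepp, K. Valk, M. Kull. On the usefulness of the fit-on-the-test view on evaluating calibration of classifiers. arXiv:2203.08958.

[10] E. Berta, D. Holzmüller, F. Bach, M. I. Jordan. CalArena: a large-scale post-hoc calibration benchmark. arXiv:2605.30188.

[11] L. J. Savage. Elicitation of personal probabilities and expectations. JASA, 1971.

[12] A. Banerjee, X. Guo, H. Wang. On the optimality of conditional expectation as a Bregman predictor. IEEE Trans. Inf. Theory, 2005.

[13] P. R. Halmos. The theory of unbiased estimation. Ann. Math. Statist., 1946.

[14] R. Frongillo, D. Kimpara, B. Waggoner. Proper losses for discrete generative models. arXiv:2211.03761.

[15] G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC, 2011.

[16] J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. IEEE Trans. Inf. Theory, 2015.

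[17] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

[18] V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.

[19] L. Nachbin. *Topology and Order.* Van Nostrand, 1965.

## Appendix A: Overview

Appendix B fixes notation and states the classical results that we use. Appendix C proves three helper lemmas and then the results of the main text in order.

## Appendix B: Notation

We write $\nu(b)=\int b\,d\nu$ and $\|\nu\|$ for the total variation norm. A *risk* is a functional $A_S$ for some U-score $S$, proper or not. Risks are closed under linear combinations and products. The maps $\rho\mapsto\mu_\rho$, $\rho\mapsto\tau_\rho$ and $\tau\mapsto\hat\tau$ are continuous. Applying the same Borel map to $Z$ sends twins to twins.

We use four classical facts.

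- **Strassen's theorem** [18]. If $\tau'(g)\le\tau(g)$ for every continuous concave $g$ on $\mathcal P$, there is a coupling with $Z\sim\tau$, $Q\sim\tau'$ and $\mathbb E[Q\mid Z]=Z$.
- **Markov's inequality.** A real polynomial $R$ of degree at most $L$ satisfies $\max_{[0,B]}|R'|\le(2L^2/B)\max_{[0,B]}|R|$.
- **Bernstein's ellipse bound.** A polynomial of degree at most $L$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^L$ on $\{w\in\mathbb C:|w|+|w-1|\le3\}$. This set contains the unit circle. By Cauchy's estimate, the absolute values of the coefficients therefore sum to at most $(L+1)6^L\le12^L$.
- **Polarization.** If $S$ is symmetric and $A(\mu)=\int S\,d\mu^{\otimes r}$ for all $\mu$ supported on $\{o_1,\dots,o_r\}$, then
$$S(o_1,\dots,o_r)=\frac1{r!}\sum_{\emptyset\ne J\subseteq\{1,\dots,r\}}(-1)^{r-|J|}\,|J|^r\,A\Big(\frac1{|J|}\sum_{j\in J}\delta_{o_j}\Big).\tag{3}$$

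## Appendix C: Proofs

### C.1 Helpers

The first lemma is an approximate version of the ordered Stone–Weierstrass theorem, in the tradition of [19].

**Lemma C.1.** *Let $F,b_1,b_2,\dots$ be continuous functions on a compact metric space, and let $\omega\ge0$. Suppose that $F(x')\le F(x)+\omega$ whenever $b_j(x')\le b_j(x)$ for all $j$. Let $B_j$ be a nondegenerate compact interval containing the range of $b_j$. For each $\eta>0$ there are $m$ and a polynomial $\Phi$, nondecreasing in each coordinate on $B_1\times\dots\times B_m$, such that*
$$F\le\Phi(b_1,\dots,b_m)\le F+\omega+\eta.$$

*Proof.* The compact set $\{(x,x'):F(x')\ge F(x)+\omega+\eta/3\}$ is covered by the open sets $\{b_j(x')>b_j(x)\}$. Hence, for some $m$, the function $\max_{j\le m}(b_j(x')-b_j(x))_+$ is bounded away from zero on it. For large $\lambda$ and all $x,x'$, it follows that
$$F(x')-\lambda\max_{j\le m}(b_j(x')-b_j(x))_+\le F(x)+\omega+\eta/3.$$
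Define
$$\Phi_0(t)=\max_{x'}\Big[F(x')-\lambda\max_{j\le m}(b_j(x')-t_j)_+\Big].$$
This function is continuous and nondecreasing, and $F\le\Phi_0(b_1,\dots,b_m)\le F+\omega+\eta/3$. Its tensor Bernstein polynomials on the box are nondecreasing and converge uniformly. Take one within $\eta/3$ of $\Phi_0$ and add $\eta/3$. ∎

**Lemma C.2.** *Let $\rho_0,\rho_1$ be twins with open neighbourhoods $U_0,U_1$. There are $c>0$ and, for each large $M$, random models $R_0,R_1$ with at most $M$ predictions such that, as $M\to\infty$:*

- *$\mathbb P(R_i\in U_i)\to1$ for $i=0,1$;*
- *the laws of $\lfloor cM/\log M\rfloor$ observations from $R_0$ and from $R_1$, averaged over the random model, have total variation distance tending to zero.*

*If both twins are concentrated on a Borel set $\mathcal P'\times\mathcal P''$, where $\mathcal P'$ is convex and has more than one point, the models can be chosen on that set.*

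*Proof.* Replace $Z$ by $(1-t)Z+tV$, where $V$ is independent and uniform on a nondegenerate segment of $\mathcal P$ (or of $\mathcal P'$). For small $t>0$, the resulting laws are twins in $U_0$ and $U_1$. We may thus assume that $Z$ has no atoms.

Fix a small $\theta\in(0,1)$ and put
$$L=\lceil2\log_2M\rceil,\qquad B=\frac L{4e},\qquad s_0=\frac{\theta B}{2L^2}=\frac\theta{8eL}.$$

**Regarding moment matching.** Let $R$ be a polynomial of degree at most $L$ with $R(0)=0$. Markov's inequality gives $\max_{[0,s_0]}|R|\le\theta\max_{[0,B]}|R|$. The maximum over $[0,B]$ is therefore attained in $[s_0,B]$, and
$$|R(s_0)|\le\theta\max_{[s_0,B]}|R|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $w$ on $[s_0,B]$ with $\|w\|\le\theta$ and $\int s^j\,dw=s_0^j$ for $1\le j\le L$. Set $\alpha=\delta_{s_0}+w^-$ and $\beta=w^+$. These measures have equal moments of orders $1,\dots,L$. They satisfy $\|\alpha\|\ge1$, $\|\beta\|\le\theta$ and $\|\alpha\|+\|\beta\|\le2$.

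**Regarding the models.** The measure
$$\frac{s_0}{2s}\big[\alpha(ds)\,\rho_i(dz,dq)+\beta(ds)\,\rho_{1-i}(dz,dq)\big]$$
has mass at most one, and its mass does not depend on $i$. Complete it to a probability measure with a multiple of $\delta_0\otimes\rho_0$. Draw $M$ independent triples $(s_l,z_l,q_l)$ from it, $1\le l\le M$, and let
$$R_i=\frac{\sum_{l=1}^Ms_l\,\delta_{(z_l,q_l)}}{\sum_{l=1}^Ms_l}.$$
If the denominator vanishes, use $\delta_{(z_1,q_1)}$. The $z_l$ are almost surely distinct, so $R_i$ is a model.

For a continuous function $b$ with $|b|\le1$,
$$\mathbb E[s\,b(z,q)]=\tfrac{s_0}2\big(\|\alpha\|\rho_i(b)+\|\beta\|\rho_{1-i}(b)\big),\qquad \tfrac{s_0}2\le\mathbb Es\le s_0,\qquad\mathbb Es^2\le Bs_0.$$
Since $B/(Ms_0)\to0$, Chebyshev's inequality gives $|R_i(b)-\rho_i(b)|\le2\theta+o_{\mathbb P}(1)$. Each $U_i$ contains a neighbourhood of $\rho_i$ defined by finitely many such functions $b$. A sufficiently small fixed $\theta$ therefore gives $\mathbb P(R_i\in U_i)\to1$.

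**Regarding indistinguishability.** For each $l$, form a record consisting of $z_l$, a count $K_l\sim\mathrm{Poi}(s_l)$ and $K_l$ independent labels from $q_l$. Let $\nu_{i,k}$ be the law under $\rho_i$ of $Z$ together with $k$ conditionally independent labels from $Q$. On $\{K_l=k\}$, the two laws of a record differ by
$$\frac{s_0}2\left[\int\frac{e^{-s}s^{k-1}}{k!}\,d(\alpha-\beta)(s)\right](\nu_{0,k}-\nu_{1,k}).$$
This vanishes for $k=0,1$, because $\rho_0,\rho_1$ are twins. For $k\ge2$, expand the exponential. All powers $s^{k+j-1}$ with $k+j\le L+1$ integrate to zero. The total variation distance for one record is thus at most
$$s_0\sum_{k+j\ge L+2}\frac{B^{k+j-1}}{k!\,j!}\le\sum_{t\ge L+2}\frac{(2B)^t}{t!}\le\sum_{t\ge L+2}2^{-t}\le M^{-2},$$
where we used $s_0\le B$ and $t!\ge(t/e)^t$. For all $M$ records together, the distance is at most $1/M$.

Pool the labelled points and order them uniformly at random. Given the triples and the total count, they are independent observations from $R_i$. The total count exceeds $Ms_0/8$ with probability tending to one. Since $s_0$ is of order $1/\log M$, keeping the first $\lfloor cM/\log M\rfloor$ points proves the claim for small $c$. ∎

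For the last helper, let $C$ be a continuous calibration error and let $h$ be contracting with limit $u$. Define
$$H(\tau)=-C(\delta_u\otimes\tau),\qquad D(\rho)=C(\rho)+H(\tau_\rho),\qquad\omega=2\liminf_{k\to\infty}\Delta(I_{h^k}).$$
The functions $H$ and $D$ are continuous, and Definition 2.1 gives
$$D(\rho)\ge H(\tau_\rho),\qquad D(\hat\tau)=H(\tau).\tag{4}$$

**Lemma C.3.** *Twins $\rho,\rho'$ satisfy $|D(\rho)-D(\rho')|\le\omega$. If $\Delta(I_h)=0$, then $\omega=0$ and there is a continuous functional $A$ with*
$$D(\rho)=A(\mu_\rho),\qquad C(\rho)=A(\mu_\rho)-A(\mu_{\rho^*}).$$

*Proof.* Choose Borel maps $\kappa_j\colon\mathcal P\to\mathcal P_0$ with finite range that converge uniformly to the identity. For fixed $j$, we have $h^k\kappa_j\rho\to\delta_u\otimes\tau_\rho$, so $I_{h^k}(\kappa_j\rho)\to D(\kappa_j\rho)$. The same holds for $\rho'$. As $\kappa_j\rho$ and $\kappa_j\rho'$ are twins, $|D(\kappa_j\rho)-D(\kappa_j\rho')|\le\omega$. Now let $j\to\infty$.

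The identity $I_{h^k}(\rho)=\sum_{i=0}^{k-1}I_h(h^i\rho)$ gives $\Delta(I_{h^k})\le k\Delta(I_h)$. Hence $\Delta(I_h)=0$ implies $\omega=0$. In that case, let $A(\mu)$ be the value of $D$ at the law of $(Z,\delta_Y)$, where $(Z,Y)\sim\mu$. This is continuous in $\mu$. For $\mu=\mu_\rho$, that law is a twin of $\rho$, so $A(\mu_\rho)=D(\rho)$. The formula for $C$ follows from (4). ∎

### C.2 Theorem 3.1

**Regarding (a).** Let $(b_j)$ be dense in the continuous functions on $\mathcal P\times\mathcal Y$. Apply Lemma C.1 to $F$ and the functions $\rho\mapsto\pm\mu_\rho(b_j)$, with tolerance $2\Delta(F)$. After subtracting a constant, we obtain a risk $A_S$ with
$$\sup_\rho|F(\rho)-A_S(\mu_\rho)|<\varepsilon.$$
Since $S$ is bounded, its average over disjoint batches converges in probability to $A_S(\mu_\rho)$, uniformly over models.

**Regarding the lower bound in (b).** Choose twins with $F(\rho_0)-F(\rho_1)>2\varepsilon$, and let $a$ be the midpoint of these two values. Apply Lemma C.2 with $U_0=\{F>a+\varepsilon\}$ and $U_1=\{F<a-\varepsilon\}$. An $\varepsilon$-accurate estimator exceeds $a$ with probability at least $2/3-o(1)$ under $R_0$, and at most $1/3+o(1)$ under $R_1$. For large $M$, it must therefore use more than $\lfloor cM/\log M\rfloor$ observations.

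**Regarding the upper bound in (b).** Consider the functions
$$b(z,q)=a(z)\prod_{j=1}^kq(\varphi_j),\qquad k\ge2,$$
where $a$ and the $\varphi_j$ are continuous and bounded by $1$. They span a dense algebra of continuous functions on $\mathcal P\times\mathcal P$, so the integrals $\rho(b)$ separate points of $\mathcal R$. By Stone–Weierstrass, $F$ is uniformly within $\varepsilon/2$ of a polynomial in finitely many such integrals. It suffices to estimate each one, with arbitrarily small fixed mean squared error, from $O(M/\log M)$ observations.

Let $m\ge1$ and $L=km$. Define the Fejér polynomial $J$, of degree $m-1$, by
$$J(\sin^2t)=\frac{\sin^2(mt)}{m^2\sin^2t}.$$
Then $J(0)=1$, and on $[0,1]$ we have $0\le J\le1$ and $xJ(x)\le m^{-2}$. Put
$$W(x)=L\Big(\sum_{j=1}^{k-1}\frac{x^j}j\Big)\Big(1-(1-J(x))^k\Big).$$
This polynomial has degree at most $L$ and satisfies
$$0\le W(x)\le Lk^2xJ(x)\le k^3/m\quad\text{on }[0,1],$$
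$$W(x)=-L\log(1-x)+O(x^k)\quad\text{as }x\to0.$$

Write $W(1-w)=\sum_{j=0}^Lc_jw^j$. The ellipse bound gives $\sum_j|c_j|\le\Gamma:=k^312^L$. For integers $t\ge0$, with $0^0=1$, define
$$v(t)=t-\sum_{j=0}^Lc_j(1-j/L)^t.$$
For $K\sim\mathrm{Poi}(s)$ we have
$$\mathbb E\,v(K)=s-W(1-e^{-s/L}).\tag{5}$$
The right side is $O(s^k)$ at zero. Comparing Taylor coefficients shows that $v(t)=0$ for $t<k$. Consequently $|v(t)-t|\le\Gamma\,\mathbb 1\{t\ge1\}$ and $|v(t)|\le2\Gamma t$.

Let the model be $\sum_l\pi_l\delta_{(z_l,q_l)}$, and draw $\mathrm{Poi}(N)$ observations. The counts $K_l$ at the points $z_l$ are independent Poisson variables with means $s_l=N\pi_l$. If $K_l\ge k$, form $\lfloor K_l/k\rfloor$ disjoint blocks of $k$ labels at $z_l$. Let $V_l$ be the average of $\prod_j\varphi_j(Y_j)$ over these blocks. If $K_l<k$, put $V_l=0$. Our estimator is
$$\hat b=\frac1N\sum_la(z_l)\,v(K_l)\,V_l.$$
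It uses only observed predictions. By (5), its bias is at most $Mk^3/(mN)$.

For $K_l\ge k$ we have $\operatorname{Var}(V_l\mid K_l)\le2k/K_l$. Therefore
$$\operatorname{Var}(v(K_l)V_l)\le8k\Gamma^2s_l+\operatorname{Var}v(K_l)\le8k\Gamma^2s_l+2s_l+2\Gamma^2s_l\le12k\Gamma^2s_l,$$
and $\operatorname{Var}\hat b\le12k\Gamma^2/N$.

Choose $m=\lfloor\log M/(4k\log12)\rfloor$ and $N=\lceil\lambda M/\log M\rceil$. Then $\Gamma\le k^3M^{1/4}$, so the variance tends to zero. The bias is $O(k^4/\lambda)$, which is small for large $\lambda$. Finally, clip $\hat b$ to $[-1,1]$. A fixed sample of size $2N$ simulates the Poisson sample except with probability $o(1)$. ∎

### C.3 Theorem 4.1

If $C=\mathrm{CE}_S$, then (1) provides the unbiased estimator.

Conversely, let $\psi$ be an unbiased estimator, which we may symmetrize. Every finitely supported law $\mu$ on $\mathcal P\times\mathcal Y$ is the observable law of a model. Hence $|\int\psi\,d\mu^{\otimes r}|\le\max|I_h|$ for all such $\mu$, and (3) shows that $\psi$ is bounded. Averaging over batches shows that $I_h$ is estimable. Theorem 3.1 gives $\Delta(I_h)=0$, so Lemma C.3 supplies a continuous functional $A$.

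Fix a finite set $O\subseteq\mathcal P_0\times\mathcal Y$. For a model $\rho$ with $\mu_\rho$ supported on $O$,
$$A(\mu_\rho)=\lim_{k\to\infty}I_{h^k}(\rho)=\lim_{k\to\infty}\sum_{i=0}^{k-1}\int\psi\,d\mu_{h^i\rho}^{\otimes r}.$$
Each partial sum is a homogeneous polynomial of degree $r$ in the masses of $\mu_\rho$. These polynomials form a finite-dimensional space, which is closed under pointwise limits. Thus, on laws supported on $O$, the functional $A$ is the integral of a symmetric kernel of order $r$. That kernel is given by (3).

Now define $S$ on all of $(\mathcal P\times\mathcal Y)^r$ by (3). It is continuous because $A$ is. We have shown that $A=A_S$ on the finitely supported laws on $\mathcal P_0\times\mathcal Y$. These laws are dense, so $A=A_S$ everywhere. By Lemma C.3,
$$A_S(\mu_\rho)-A_S(\mu_{\rho^*})=C(\rho)\ge0.$$
Hence $S$ is proper and $C=\mathrm{CE}_S$. ∎

### C.4 Theorem 4.2

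**Regarding the first inequality in (2).** Suppose that $|C-\mathrm{CE}_S|\le\eta$. By (1), each $I_{h'}$ is within $2\eta$ of a function of $\mu_\rho$. Thus $\Delta(I_{h'})\le2\eta$.

**Regarding the second inequality in (2).** Take $D,H,\omega$ as in Lemma C.3 and fix $\eta>0$. We construct a proper U-score whose calibration error is within $2\omega+3\eta$ of $C$.

*Step 1: a proper risk that approximates $H$ on calibrated models.* Consider functions $g(q)=\gamma(q(\varphi_1),\dots,q(\varphi_l))$, with continuous $\varphi_i$ and smooth concave $\gamma$. Each is the entropy of the continuous proper score
$$S(z,y)=g(z)+\sum_i\partial_i\gamma\big(z(\varphi_1),\dots,z(\varphi_l)\big)\,\big(\varphi_i(y)-z(\varphi_i)\big).$$
These entropies are uniformly dense among the continuous concave functions on $\mathcal P$. Indeed, by Hahn–Banach and compactness, every such function is uniformly approximated by finite minima $\min_iq(\varphi_i)$. These are in turn approximated by $-\lambda^{-1}\log\sum_ie^{-\lambda q(\varphi_i)}$. Choose a dense sequence $g_1,g_2,\dots$ of these entropies, with scores $S_1,S_2,\dots$.

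Suppose that $\tau'(g_j)\le\tau(g_j)$ for all $j$. Strassen's theorem gives a law $\rho$ with $Z\sim\tau$, $Q\sim\tau'$ and $\mathbb E[Q\mid Z]=Z$. This $\rho$ is a twin of $\hat\tau$. By (4) and Lemma C.3,
$$H(\tau')\le D(\rho)\le D(\hat\tau)+\omega=H(\tau)+\omega.$$

We may therefore apply Lemma C.1 to $H$, with $B_j$ containing the range of $S_j$. After subtracting a constant, we obtain a nondecreasing polynomial $\Phi$ such that $G(\tau):=\Phi(\tau(g_1),\dots,\tau(g_m))$ satisfies
$$H-\omega-\eta\le G\le H.\tag{6}$$
Define the risk $A_0(\mu)=\Phi(\mu(S_1),\dots,\mu(S_m))$. Since the $S_j$ are proper and $\Phi$ is nondecreasing, $A_0(\mu_\rho)\ge G(\tau_\rho)$, with equality for calibrated models.

*Step 2: a risk that approximates $D$ everywhere.* Let $(b_j)_{j\ge1}$ be dense among the continuous functions on $\mathcal P\times\mathcal Y$ bounded by $1/2$. Apply Lemma C.1 to $D$ and the functions $\rho\mapsto\pm\mu_\rho(b_j)$. This gives a risk $A_1$ with
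$$D(\rho)\le A_1(\mu_\rho)\le D(\rho)+\omega+\eta.\tag{7}$$
By (4) and (6), we also have $A_1(\mu_\rho)\ge G(\tau_\rho)$.

*Step 3: interpolation.* Put $\tilde b_j(z,y)=b_j(z,y)-\int b_j(z,y')\,dz(y')$ and
$$\Xi(\mu)=\sum_{j\ge1}2^{-j}\mu(\tilde b_j)^2.$$
This is a risk of order two with values in $[0,1]$, and it is a squared kernel calibration error. It vanishes exactly when $\mu=\mu_{\hat\pi}$, where $\pi$ is the law of $Z$ under $\mu$.

For an integer $t\ge1$, define the risk
$$A_S=wA_0+(1-w)A_1,\qquad w=(1-\Xi)^t.$$
Both $A_0(\mu_\rho)$ and $A_1(\mu_\rho)$ are at least $G(\tau_\rho)$, so the same holds for $A_S(\mu_\rho)$. At a calibrated model, $w=1$ and equality holds. Therefore $S$ is proper and
$$\mathrm{CE}_S(\rho)=A_S(\mu_\rho)-G(\tau_\rho).$$

*Step 4: the approximation error.* We have $\mathrm{CE}_S-C=we_0+(1-w)e_1$, where
$$e_i(\rho)=\big[A_i(\mu_\rho)-D(\rho)\big]+\big[H(\tau_\rho)-G(\tau_\rho)\big].$$
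By (6), the second bracket lies in $[0,\omega+\eta]$. By (7), $|e_1|\le2\omega+2\eta$ everywhere.

If $\Xi(\mu_\rho)=0$, then $\rho$ is a twin of $\hat\pi$. In that case $A_0(\mu_\rho)=G(\pi)$ and $|D(\rho)-H(\pi)|\le\omega$. The first bracket of $e_0$ then lies in $[-2\omega-\eta,\omega]$, so $|e_0(\rho)|\le2\omega+\eta$.

It follows that $\Xi(\mu_\rho)$ is bounded away from zero on the compact set $\{|e_0|\ge2\omega+2\eta\}$. For large $t$, we have $w|e_0|\le\eta$ on that set. Hence $|\mathrm{CE}_S-C|\le2\omega+3\eta$ on all of $\mathcal R$. Letting $\eta\to0$ proves (2).

**Regarding the equivalences.** Condition 1 gives $\Delta(I_h)=0$ by Theorem 3.1, so Lemma C.3 gives condition 3. Under condition 3, every $I_{h^k}$ is a function of $\mu_\rho$, and (2) gives condition 4.

Assume condition 4 and choose $S$ with $|C-\mathrm{CE}_S|\le\varepsilon/4$. The unbiased estimator of the improvement of $\mathrm{CE}_S$ has bias at most $\varepsilon/2$ for $I_{h'}$. It is bounded by $2\max|S|$ for every $h'$, so averaging over batches gives condition 2. Condition 2 includes condition 1.

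If the conditions fail, then $\Delta(I_h)>0$ and Theorem 3.1(b) applies. ∎

### C.5 Proposition 4.3

Put $\phi(z,q)=d(z,q)-d(h(z),q)$, so that $I_h(\rho)=\rho(\phi)$. Suppose that
$$\phi(z,q)=\int\phi(z,\delta_y)\,dq(y)\quad\text{for all }z,q.\tag{8}$$
Then $\phi(Z,\delta_Y)$ is unbiased for $I_h$. Theorem 4.1 with $r=1$, evaluated at point masses, shows that $d$ is the divergence of a proper score.

Hence (8) fails at some $(z,q)$. The point mass at $(z,q)$ and the law of $(z,\delta_Y)$ with $Y\sim q$ are then twins with different improvements.

Choose $z'$ with $h(z')\ne z'$. Then $\phi(z',z')<0<\phi(z',h(z'))$. Mix both twins with the same one of the point masses at $(z',z')$ and $(z',h(z'))$. Choose its weight in $[0,1)$ so that the two improvements sum to zero. The mixtures are twins with improvements $\pm2\gamma$ for some $\gamma>0$. Lemma C.2, applied with the neighbourhoods $\{I_h>\gamma\}$ and $\{I_h<-\gamma\}$, gives the claim. ∎

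### C.6 Proposition 4.4

The improvement equals $\mathbb E[S(Z,Y)-S(h(Z),Y)]+\ell$, where
$$\ell=\mathbb E\,g_S\big(\mathbb E[Q\mid h(Z)]\big)-\mathbb E\,g_S(Q).$$
The first term is a bounded mean, so it suffices to decide whether $\ell$ is estimable.

**Regarding finite $\mathcal Z_h$.** Let $m_z=\mathbb P(Z=z,\,Y\in\cdot)$. Extend the entropy continuously to subprobability measures by $\tilde g(m)=\|m\|\,g_S(m/\|m\|)$ and $\tilde g(0)=0$. Outside $\mathcal Z_h$, the value $h(Z)$ determines $Z$. Therefore
$$\ell=\sum_{v\in h(\mathcal Z_h)}\tilde g\Big(\sum_{z:\,h(z)=v}m_z\Big)-\sum_{z\in\mathcal Z_h}\tilde g(m_z).$$
This is a uniformly continuous function of finitely many measures. By Chebyshev's inequality for each test function, their empirical versions converge weakly in probability, uniformly over models. The plug-in estimator therefore shows that $\ell$ is estimable.

**Regarding infinite $\mathcal Z_h$.** For each $M$, there are $M$ disjoint pairs of points such that $h$ is constant on each pair. Let $Z$ be uniform on these $2M$ points. Fix $y_0\ne y_1$ and put $\bar q=(\delta_{y_0}+\delta_{y_1})/2$.

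The model with $Q\equiv\bar q$ has $\ell=0$. For a second model, assign $\delta_{y_0}$ and $\delta_{y_1}$ to the two points of each pair, in independent uniformly random orders. Every such assignment has $\mathbb E[Q\mid h(Z)]=\bar q$. Strict properness then gives
$$\ell=g_S(\bar q)-\tfrac12g_S(\delta_{y_0})-\tfrac12g_S(\delta_{y_1})>0.$$
The two laws of $N$ observations agree on the event that no pair is sampled twice. This event has probability at least $1-N^2/M$. Letting $M\to\infty$ shows that $\ell$ is not estimable. ∎

### C.7 Corollary 5.1

Restrict the labels to the first two classes and the predictions to
$$\mathcal P'=\{(x,1-x,0,\dots,0):1/2<x<1\}.$$
This set is convex and invariant under $h_T$. On such models, each of the three errors is a positive constant times the continuous functional $(\mathbb E|Z_1-Q_1|^p)^{1/p}$. By the last assertion of Lemma C.2, it suffices to find suitable twins for this functional within the restriction.

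Fix $x\in(1/2,1)$ and let $x'\ne x$ be its image under temperature scaling.

**Regarding $p\ne2$.** The function $\phi(q)=|x-q|^p-|x'-q|^p$ is not affine on $[0,1]$. For $p=1$, it is constant near zero but changes sign. For other $p\ne2$ and $q<\min(x,x')$,
$$\phi''(q)=p(p-1)\big[(x-q)^{p-2}-(x'-q)^{p-2}\big]\ne0.$$
Thus (8) fails. The mixing argument of Section C.5 gives twins within the restriction whose improvements in $\mathbb E|Z_1-Q_1|^p$ have opposite signs. Taking $p$-th roots of the errors preserves these signs. Lemma C.2 gives the lower bound for the sign, and hence for estimation.

**Regarding $p=2$.** Take $Z_1=x$, and either $Q_1=x'$ or $Q_1\sim\mathrm{Bernoulli}(x')$. These laws are twins. Their improvements are
$$|x-x'|\qquad\text{and}\qquad\sqrt{(x-x')^2+x'(1-x')}-\sqrt{x'(1-x')}.$$
The second is strictly smaller than the first, so Lemma C.2 gives the lower bound for estimation. ∎
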